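# Escort Cross Entropy Needs Only log log K Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The escort transform was proposed as a cure for "softmax damping", the slow convergence of gradient descent on cross entropy with a one-hot label. For such a label, however, one large step already cures the softmax. We ask whether the transform still matters once learning rates are free, and show that it does when labels are soft. (1) With the softmax, and with every escort exponent $p\ne2$, there are $K$-class problems on which no sequence of $\lfloor K/3\rfloor-1$ real learning rates removes even 1% of the loss. (2) With $p=2$, plain gradient descent from the uniform distribution fits every label distribution to accuracy $\varepsilon$ in $\log_2\log(K/\varepsilon)+\log_2\log(1/\varepsilon)+O(1)$ steps. The learning rates come from the arithmetic–geometric mean. In relative error they are exactly minimax optimal among all methods that combine gradients linearly, so momentum cannot help. For Zipf's law we determine the optimal number of steps asymptotically, up to rounding.

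## 1 Introduction

Mei et al. [1] proposed replacing the softmax by the escort transform
$$\pi_\theta(a)=|\theta(a)|^p/\|\theta\|_p^p,\qquad p\ge1.$$
Their case for it in supervised learning rests on one-hot labels. There, gradient descent with a constant learning rate has loss of order $1/t$ under the softmax, while the escort with $p=2$ converges linearly.

This gap can be closed without changing the transform. Normalized and large steps are now known to accelerate softmax and logistic models greatly [2, 3, 4]. That raises a question: *does any escort transform have an advantage for cross entropy that no choice of learning rates can reproduce, and how large is it?* We answer it in the model of [1], with one parameter per class and exact gradients, but with an arbitrary label distribution. Such labels arise in distillation and in next-token prediction.

Section 2 gives lower bounds for the softmax and for all $p\neq2$. The main bound allows learning rates that are unbounded, negative, and tuned to the instance.

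Section 3 shows that for $p=2$ a gradient step is a scaled step of Heron's square root algorithm. A parameter-free rule halves an upper bound on the loss at every step, from every initialization. A second rule makes the error doubly exponentially small in the number of steps.

Section 4 explains this speed and shows that it cannot be improved. Each gradient evaluation at most doubles the degree of a rational function, so optimal training becomes a problem of rational approximation.

## 2 Illustrating Damping That No Learning Rate Removes

Let $y$ be a distribution on $K$ classes. We study
$$L(\theta)=D_{\rm KL}(y\|\pi_\theta),\qquad \theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t),\quad t\ge0,$$
and write $\pi_t=\pi_{\theta_t}$ and $L_t=L(\theta_t)$. A bare $\pi$ is the usual constant, and operations on vectors are entrywise. We denote the softmax by $p=\infty$. The gradient is $\pi_\theta-y$ for the softmax and $p(\pi_\theta-y)/\theta$ for the escort. A run that reaches infinite loss counts as a failure.

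**Illustration** If $y$ is one-hot, a softmax step raises the correct logit and lowers all the others, so $L_1\to0$ as $\eta_0\to\infty$. With soft labels, different classes call for different learning rates.

To make this precise, suppose $y>0$ and put $\lambda_a=y(a)^{1-2/p}$. Let $\Pi v=v-(y^\top v)\mathbf 1$, which is an orthogonal projection for the norm $\|v\|_y^2=\sum_ay(a)v(a)^2$. Let $H$ be the operator $\Pi\,{\rm diag}(\lambda)$ on the range of $\Pi$. It is self-adjoint, and its $K-1$ eigenvalues interlace the $\lambda_a$.

To first order near the optimum, a step multiplies the error $\log(\pi_t/y)$ by $I-hH$, where $h$ is a rescaled learning rate. This suggests a Chebyshev-type lower bound but does not prove one, because a long step can leave the linear regime and later steps can return. Our first result shows that such excursions do not help.

**Theorem 1** (Arbitrary learning rates). *Let $p\in[1,\infty]\setminus\{2\}$, $T\ge1$ and $K\ge3T+3$, and let $y$ have distinct positive entries. Take distinct eigenvalues $\mu_0,\dots,\mu_T$ of $H$ and set*
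$$\ell_j=\prod_{i\ne j}\frac{\mu_i}{\mu_i-\mu_j},\qquad \Lambda=\sum_j|\ell_j|.$$
*For every $0<\rho<\Lambda^{-2}$ there is $v\in\mathbb R^K$ such that, for all sufficiently small $\delta>0$, gradient descent from $\pi_0\propto y\,e^{\delta v}$ satisfies*
$$L_T>\rho L_0\qquad\text{for all }(\eta_0,\dots,\eta_{T-1})\in\mathbb R^T.$$

**Corollary 1.** *In each case below there is an initialization for which the bound holds for all real learning rates.*

*(a) For every $p\ne2$ and $K\ge3T+3$, some $y$ gives $L_T>0.99L_0$.*

*(b) For the softmax and Zipf's law $y(a)\propto1/a$, we have $L_T>L_0/2$ if $T\le K^{1/3}/10$.*

Both orders are tight near the optimum. Taking the $h$'s to be the reciprocals of the $K-1$ eigenvalues removes the linear part of the error. For Zipf's law, one can remove the top $K^{1/3}$ eigenvalues in this way and use $O(K^{1/3})$ Chebyshev steps on the rest.

Theorem 1 gives no explicit value of $\delta$. For rules that keep the loss below its initial value, such as descent line searches, the slowdown is already present at polynomially small loss.

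**Theorem 2** (Damping with soft labels). *There is an absolute constant $c>0$ with the following property. For every $T\ge1$ there is a softmax problem with $2T+2$ classes on which all nonnegative learning rates with $\max_{t\le T}L_t\le L_0$ give $L_T\ge cT^{-7}$.*

We have not optimized the exponent.

**Existing observations of slow convergence** Kunstner et al. [5] identified heavy-tailed labels as a cause of slow gradient descent in language models. For a Zipfian bigram model with squared loss, Kunstner and Bach [6] found iteration counts nearly linear in $K$ for gradient descent and of order $\sqrt K$ for sign descent. Yadav et al. [7] study the softmax problem above and prove sublinear upper bounds that favor sign descent. For quadratic objectives, the quantity $\Lambda$ and its worst-case direction are due to Greenbaum [8]. The new part of Theorem 1 is the exclusion of nonlinear excursions.

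## 3 Escort Transform for Soft Labels

From now on $p=2$, norms are Euclidean, and $\theta_0$ has no zero entry. Then $H=I$ for every $y>0$, and
$$\nabla L(\theta)=\frac{2\theta}{\|\theta\|^2}-\frac{2y}{\theta}.\tag{1}$$
For any $c>0$,
$$\eta=\frac{c\|\theta\|^2}{2(c+\|\theta\|^2)}\quad\Longrightarrow\quad\theta-\eta\nabla L(\theta)=\frac{\|\theta\|^2}{c+\|\theta\|^2}\Big(\theta+c\,\frac y\theta\Big).\tag{2}$$
The scalar prefactor does not affect $\pi_\theta$. So a gradient step is Heron's iteration for $\sqrt{c\,y(a)}$, run on all classes at once.

We use two measures of relative error, the second only when $y>0$:
$$D(\pi_\theta)=\log\max_a\frac{y(a)}{\pi_\theta(a)},\qquad \kappa(\pi_\theta)=\frac{\max_a\pi_\theta(a)/y(a)}{\min_a\pi_\theta(a)/y(a)}.$$
Clearly $L\le D$. Hoeffding's lemma, applied to $\log(\pi_\theta/y)$ under $y$, gives $L\le\frac18\log^2\kappa$.

**Theorem 3** (A parameter-free rule). *For every $y$ and $\theta_0$, gradient descent with*
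$$\eta_t=\frac{\|\theta_t\|^2}{2+\sqrt{4+\|\theta_t\|^2\|\nabla L(\theta_t)\|^2}}$$
*satisfies $L_t\le D(\pi_t)\le2^{-t}D(\pi_0)$. If $y>0$, then $\log\kappa(\pi_t)$ converges to zero quadratically.*

**Remark 1.** For a one-hot label $D=L$, so the loss at least halves at every step. The guarantee in [1, Theorem 5] takes on the order of $1/\pi_0(a_y)$ steps per halving, where $a_y$ is the true class. That is order $K$ from the uniform start.

To do better, we track an interval containing the ratios $|\theta_t(a)|/\sqrt{y(a)}$ and fold it at its geometric mean.

**Definition 1** (AGM schedule). Given $0<m<M$, set $l_0=\sqrt m\,\|\theta_0\|$ and $r_0=\sqrt M\,\|\theta_0\|$. At step $t$, use (2) with $c=l_tr_t$, and put
$$(l_{t+1},r_{t+1})=\frac{\|\theta_t\|^2}{l_tr_t+\|\theta_t\|^2}\,\big(2\sqrt{l_tr_t},\ l_t+r_t\big).$$

Up to scale, this is Gauss's arithmetic–geometric mean (AGM) iteration. The numbers $\kappa_t=(r_t/l_t)^2$ depend only on $M/m$:
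$$\kappa_0=\frac Mm,\qquad\kappa_{t+1}=\frac{(1+\sqrt{\kappa_t})^2}{4\sqrt{\kappa_t}}.\tag{3}$$

**Theorem 4.** *For all $t\geq0$,*
$$1-\frac1{\kappa_t}\le16\exp\Big(-\frac{\pi^2\,2^t}{\log(16\kappa_0)}\Big).\tag{4}$$
*Gradient descent with the AGM schedule satisfies the following.*

*(a) If $my\le\pi_0\le My$, then $\kappa(\pi_t)\le\kappa_t$.*

*(b) If only $my\le\pi_0$, then $D(\pi_t)\le\log\kappa_t+1/M$. Here $y$ may have zeros.*

*In particular, let $\pi_0$ be uniform, $\varepsilon\in(0,1]$, $m=1/K$ and $M=2/\varepsilon$. Then for every $y$,*
$$L_t\le\varepsilon\quad\text{whenever}\quad 2^t\ge\pi^{-2}\log(32K/\varepsilon)\log(64/\varepsilon).$$

**Remark 2.** Tabular conditional models are covered row by row if each context has its own learning rate. A single learning rate suffices if one trains the joint table of contexts and classes on its joint cross entropy, since conditioning cannot increase $\kappa$.

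**Numerical illustration** Zipf's law on 50,000 classes with a uniform start has $\kappa_0=50{,}000$. Evaluating (3) gives the following rounded values.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_t$ | 56.4 | 2.41 | 1.049 | 1.000144 |
| bound on $L_t$ | 2.1 | 0.097 | $2.9\cdot10^{-4}$ | $2.6\cdot10^{-9}$ |

**Relationship to square root algorithms** The transform with $p=2$ is also called the spherical softmax [9] or normalized Hadamard parameterization, for which Liu et al. [10] prove linear convergence of policy gradient. The identity $H=I$ reflects the classical fact that square roots turn the Fisher metric into the metric of a sphere. Update (2) is a diagonal case of the diluted likelihood iteration in quantum tomography [11].

Our two choices of $c$ come from numerical analysis. Theorem 3 uses a weighted form of the norm scaling of Newton's iteration [12]. The AGM scaling, its rate, and its link to Zolotarev's best rational approximations are classical [13, 14, 15]. What we add is that scalar learning rates realize these scalings, that the guarantees extend to labels with tiny or zero entries, and that no linear combination of gradients does better.

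## 4 Degree Doubling: An Underlying Explanation

**Definition 2** (Span method). A span method produces iterates with
$$\theta_{t+1}\in{\rm span}\{\theta_0,\nabla L(\theta_0),\dots,\nabla L(\theta_t)\}.$$
The coefficients may depend on the instance in any way.

This class contains momentum, Nesterov acceleration, conjugate gradients and weight decay, with any line search. It excludes coordinatewise methods such as Adam. Some restriction is needed, since one gradient reveals $y$.

On a quadratic objective, $t$ gradients generate polynomials of degree $t$. Here they generate rational functions of exponentially larger degree.

**Lemma 1.** *Let $y>0$ and $x_a=\theta_0(a)/\sqrt{y(a)}$. For any span method, $\theta_t(a)=\sqrt{y(a)}\,R_t(x_a)$, where $R_t$ is a real odd rational function of degree at most $2^t$.*

Fitting $y$ means making $|R_t|$ nearly constant on the points $x_a$. The AGM schedule does this as well as the degree allows.

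**Theorem 5** (Exact optimality). *Fix $0<m<1<M$ and $T\ge1$. Then*
$$\sup_{K,\,y,\,\theta_0:\ my\le\pi_0\le My}\ \ \inf_{\text{span methods}}\ \kappa(\pi_T)=\kappa_T.$$

The same limit holds for the loss itself, on a standard distribution and from the standard start.

**Theorem 6** (Zipf's law). *Let $y(a)\propto1/a$ and $\theta_0=\mathbf 1$. Suppose $W=\log\frac{K+2}{2^{T+1}+2}>0$. Every span method satisfies*
$$L_T\ge\frac{W}{1+\log K}\exp\Big(-\frac{2\pi^2\,2^T}{W}\Big).$$
*The AGM schedule with the tightest $m$ and $M$ satisfies*
$$L_T\le128\exp\Big(-\frac{2\pi^2\,2^T}{\log(16K)}\Big)$$
*whenever the right side is at most $1/8$.*

The constants in the two exponents agree. Suppose $K\to\infty$ and $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(\log K)$. Then $W\sim\log K$ in the relevant range of $T$, and the least number of gradients needed to reach loss $\varepsilon$ is
$$\Big\lceil\log_2\frac{\log K\cdot\log(1/\varepsilon)}{2\pi^2}+o(1)\Big\rceil.$$
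By Theorem 4, if also $\varepsilon\ge1/K$, no label distribution needs more than a constant number of additional steps.

## 5 Conclusion and Future Work

For cross entropy, $p=2$ is an isolated point of the escort family. Every other exponent, and the softmax, can need a number of steps linear in $K$ to make any appreciable progress. At $p=2$, doubly logarithmically many steps suffice, and plain gradient descent is an optimal span method.

The lower bounds in Section 2 choose the initialization. This cannot be avoided for the whole family, because for $p=1$ the step $\eta=K$ from $\theta_0=\mathbf 1$ lands exactly on $y$. We do not know how fast the softmax can be from the uniform start with unrestricted learning rates. All our results assume exact gradients and separate parameters for each class. Sampled labels and shared features remain open.

## References

[1] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS, 2020.

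[2] J. Mei, Y. Gao, B. Dai, C. Szepesvári, D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. ICML, 2021.

[3] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss. COLT, 2024.

[4] A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.

[5] F. Kunstner, A. Milligan, R. Yadav, M. Schmidt, A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. NeurIPS, 2024.

[6] F. Kunstner, F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. NeurIPS, 2025.

[7] R. Yadav, S. Xie, T. Wang, Z. Li. Provable benefit of sign descent: a minimal model under heavy-tailed class imbalance. Preprint, 2025.

[8] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. 33, 1979.

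[9] A. de Brébisson, P. Vincent. An exploration of softmax alternatives belonging to the spherical loss family. ICLR, 2016.

[10] J. Liu, J. Chen, K. Wei. On the linear convergence of policy gradient under Hadamard parameterization. arXiv:2305.19575, 2023.

[11] J. Řeháček, Z. Hradil, E. Knill, A. Lvovsky. Diluted maximum-likelihood algorithm for quantum tomography. Phys. Rev. A 75, 2007.

[12] N. Higham. *Functions of Matrices*. SIAM, 2008.

[13] I. Ninomiya. Best rational starting approximations and improved Newton iteration for the square root. Math. Comp. 24, 1970.

[14] D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.

[15] Y. Nakatsukasa, R. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations. SIAM Review 58, 2016.

[16] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1996.

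[17] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. Trans. Amer. Math. Soc. 368, 2016.

[18] G. Anderson, M. Vamanamurthy, M. Vuorinen. *Conformal Invariants, Inequalities, and Quasiconformal Maps*. Wiley, 1997.

[19] D. Newman. Rational approximation to $|x|$. Michigan Math. J. 11, 1964.

# Appendix

Appendices A, B and C contain the proofs for Sections 2, 3 and 4. We will use the standard inequality
$$L(\theta)\ge\sum_a\big(\sqrt{y(a)}-\sqrt{\pi_\theta(a)}\big)^2.\tag{5}$$

## A Proofs for Section 2 (Damping)

### A.1 Arbitrary learning rates

Put $z_t(a)=\log(\pi_t(a)/y(a))$. Then $z_t(a)\le E:=-\log\min_ay(a)$, and
$$L_t=\sum_ay(a)\big(e^{z_t(a)}-1-z_t(a)\big).\tag{6}$$
Let $h_t=\eta_t$ for the softmax and $h_t=\eta_tp^2/\|\theta_t\|_p^2$ for the escort. In the escort case $\theta(a)^2=\|\theta\|_p^2\pi_\theta(a)^{2/p}$. A gradient step therefore reads
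$$z_{t+1}(a)=\Phi_{h_t\lambda_a}(z_t(a))-\nu_{t+1},\tag{7}$$
where $\nu_{t+1}=\log\sum_ay(a)\exp\Phi_{h_t\lambda_a}(z_t(a))$ and
$$\Phi_\beta(z)=\begin{cases}z-\beta(e^z-1),&p=\infty,\\ z+p\log\big|1-\tfrac\beta p(e^z-1)e^{-2z/p}\big|,&p<\infty.\end{cases}$$

The next lemma says that one step cannot collapse many separated points, whatever its size.

**Lemma 2.** *Let $p\ne2$. For every $\sigma>0$ there is $\sigma'>0$ with the following property. For every $\beta\in\mathbb R$, the domain of $\Phi_\beta$ is a union of at most five intervals, on each of which*
$$z+\sigma\le z'\le E\quad\Longrightarrow\quad|\Phi_\beta(z')-\Phi_\beta(z)|\ge\sigma'.$$

*Proof.* We use the intervals on which $\Phi_\beta$ is monotone. It suffices to count them and to bound the oscillation on $[z,z+\sigma]$ from below.

For the softmax there are at most two such intervals, and $\Phi_\beta(z+s)=s-be^s+{\rm const}$ for some $b\in\mathbb R$. The oscillation over $s\in[0,\sigma]$ is positive, is continuous in $b$, and tends to infinity with $|b|$. So it has a positive minimum.

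For $p<\infty$ we have $\Phi_\beta=p\log|F|$, where
$$F(z)=e^{z/p}-\tfrac\beta pe^{(1-1/p)z}+\tfrac\beta pe^{-z/p}.$$
The three exponents are distinct, so $F$ and $F'$ each have at most two real zeros. This gives at most five intervals. For $z\le E$, the function $s\mapsto F(z+s)$ is a nonzero member of the closed cone
$$\{Ae^{s/p}+Be^{(1-1/p)s}+Ce^{-s/p}:\ |B|\le e^E|C|\}.$$
This cone contains no nonzero constant, even when $p=1$. Its unit sphere is compact, so the ratio $\min|F|/\max|F|$ on $[z,z+\sigma]$ is bounded away from one. ∎

We also use a published counting result. The real exponential field is o-minimal [16], so [17, Theorem 1.1] gives the following.

**Lemma 3** ([16, 17]). *Let $S\subset\mathbb R^k\times\mathbb R^d$ be definable in $(\mathbb R,+,\cdot,<,\exp)$ with real constants. There is $C$ such that, for every nonempty finite $X\subset\mathbb R^d$, there are at most $C|X|^k$ distinct sets $\{x\in X:(\omega,x)\in S\}$ as $\omega$ ranges over $\mathbb R^k$.*

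**Proof of Theorem 1.**

**First part: a box of hard directions.** Let $w_j$ be a $\|\cdot\|_y$-unit eigenvector of $H$ for $\mu_j$. Put $v^*=\sum_j|\ell_j|^{1/2}w_j$, so that $\|v^*\|_y^2=\Lambda$. For a polynomial $Q\ne0$ of degree at most $T$, Lagrange interpolation and Cauchy–Schwarz give
$$Q(0)^2=\Big(\sum_j\ell_jQ(\mu_j)\Big)^2\le\Lambda\|Q(H)v^*\|_y^2.$$
The right side is positive, because $Q$ cannot vanish at all the $\mu_j$. Since $\rho\Lambda^2<1$, the inequality
$$\|Q(H)\Pi v\|_y^2>\rho\,Q(0)^2\|\Pi v\|_y^2\tag{8}$$
holds at $v=v^*$ for all such $Q$. By compactness of the unit sphere of polynomials, it holds for all such $Q$ and all $v$ in some open box $\prod_aI_a$.

**Second part: a generic direction.** Choose $n$ points in each $I_a$. Let $X$ be the set of the $Kn$ pairs $(a,\xi)$, where $\xi$ is a chosen point of $I_a$. Consider arbitrary parameters
$$\omega=(\delta,h_0,\dots,h_{T-1},\nu_0,\dots,\nu_T)\in\mathbb R^{2T+2}.$$
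The *test orbit* of $(a,\xi)$ starts at $z_0=\delta\xi-\nu_0$ and follows (7) with these values of $h_t$ and $\nu_t$. The *return set* $\mathcal R_\omega\subset X$ consists of the pairs whose test orbit is defined up to time $T$, never exceeds $E$, and has $z_T^2\le\delta$. By Lemma 3 there are $O(n^{2T+2})$ distinct return sets.

Call a subset of $X$ *thin* if, for all but at most $T$ classes $a$, it contains at most $2\cdot5^T$ pairs $(a,\xi)$. Say that it *covers* a vector $v$ if it contains every pair $(a,v(a))$. A thin set covers $O(n^T)$ of the $n^K$ grid vectors. Since $K>3T+2$, for large $n$ some grid vector $v$ is covered by no thin return set. Fix this $n$ and this $v$.

**Third part: linearization.** Suppose the theorem fails for $v$. Then there is a sequence of runs with $\delta\to0$ and $L_T\le\rho L_0$. Each run determines an $\omega$, with $\nu_0=\log\sum_ay(a)e^{\delta v(a)}$, and the test orbit of $(a,v(a))$ is the true orbit $z_t(a)$. By (6), $L_0=O(\delta^2)$, and hence $z_T=O(\delta)$. So $\mathcal R_\omega$ eventually covers $v$.

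Put $G_t=\delta\prod_{s<t}(1+|h_s|)$. Pass to a subsequence along which:

- $\mathcal R_\omega$ is a fixed set $\mathcal R$;
- each $G_t$ converges in $[0,\infty]$;
- each function $\lambda\mapsto(1-h_t\lambda)/(1+|h_t|)$ converges to a nonzero affine function $q_t$.

Let $Q_t=\prod_{s<t}q_s$. If $G_{t+1}\to0$ and $z=O(G_t)$, Taylor expansion gives
$$\Phi_{h_t\lambda_a}(z)=(1-h_t\lambda_a)z+O(G_{t+1}^2).$$
By induction, at every $t$ with $G_t\to0$, the ratio $\nu_t/G_t$ converges and the true orbit satisfies
$$z_t/G_t\to Q_t(H)\Pi v.\tag{9}$$
At the same times, the test orbit of $(a,\xi)$ satisfies
$$z_t/G_t\to Q_t(\lambda_a)\xi+b_{t,a},\tag{10}$$
where $b_{t,a}$ does not depend on $\xi$.

Suppose $G_T\to0$. Since $\delta/G_T\to Q_T(0)$, equations (6) and (9) give
$$2L_T/G_T^2\to\|Q_T(H)\Pi v\|_y^2,\qquad 2L_0/G_T^2\to Q_T(0)^2\|\Pi v\|_y^2.$$
Together with $L_T\le\rho L_0$, this contradicts (8).

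**Fourth part: excursions.** Otherwise, let $\tau<T$ be the last index with $G_\tau\to0$. We show that $\mathcal R$ is thin, which contradicts the choice of $v$.

The $\lambda_a$ are distinct, so $A:=Q_\tau(\lambda_a)\ne0$ for all but at most $T$ classes. Fix such a class, and suppose $\mathcal R$ contains $k$ of its pairs. Write $\beta=h_\tau\lambda_a$ and $b=b_{\tau,a}$. Then $|\beta|G_\tau=\lambda_a(G_{\tau+1}-G_\tau)$ is bounded away from zero. Call two test orbits *apart* at a given time if their distance at that time is bounded away from zero along the sequence.

For the softmax, (10) gives
$$\Phi_\beta(z_\tau)=o(1)-\beta G_\tau(A\xi+b+o(1)).$$
So all $k$ orbits are pairwise apart at time $\tau+1$.

For the escort, pass to a subsequence with $p/(\beta G_\tau)\to\zeta\in\mathbb R$. Then
$$\Phi_\beta(z_\tau)=o(1)+p\log|\beta G_\tau/p|+p\log|\zeta-A\xi-b+o(1)|.$$
Orbits with different values of $|\zeta-A\xi-b|$ are apart. So at least $k/2$ orbits are pairwise apart at time $\tau+1$.

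At each later step, at least a fifth of the remaining orbits lie in one interval of Lemma 2. Along a further subsequence these are the same orbits, and they remain pairwise apart. At least $k/(2\cdot5^T)$ orbits are therefore pairwise apart at time $T$. But every orbit in $\mathcal R$ has $z_T\to0$. Hence $k\le2\cdot5^T$, and $\mathcal R$ is thin. ∎

### A.2 Explicit instances

For $1\le j\le n$, direct cancellation gives
$$\prod_{\substack{1\le i\le n\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2\,(n!)^2}{(n-j)!\,(n+j)!}=2\prod_{i=1}^j\Big(1-\frac j{n+i}\Big)\le2e^{-j^2/(2n)}.\tag{11}$$

**Proof of Corollary 1.** (a) Since $p\ne2$, we can choose $y$ with $\lambda_a\propto\gamma^a$ for any $\gamma\in(0,1)$. By interlacing, there are eigenvalues $\mu_j\in[\lambda_{2j+2},\lambda_{2j+1}]$ for $0\le j\le T$. They satisfy $\mu_{j+1}\le\gamma\mu_j$. As $\gamma\to0$, we get $\ell_T\to1$ and $\ell_j\to0$ for $j<T$. So $\Lambda\to1$.

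(b) Let $S=K/25\ge40T^3$. After a common rescaling, interlacing places the reciprocal of an eigenvalue in each interval $[a,a+1]$ with $1\le a<K$. Choose such reciprocals with $s_0\ge K-1$ and $|s_j-S/j^2|\le1$ for $1\le j\le T$. Then $\ell_j=\prod_{i\ne j}s_j/(s_j-s_i)$.

For distinct $i,j\ge1$ we have $S|i^{-2}-j^{-2}|\ge S/(2j^3)$. Since $4j^3/S\le1/10$,
$$\frac{s_j}{|s_j-s_i|}\le\frac{i^2}{|i^2-j^2|}\cdot\frac{1+j^2/S}{1-4j^3/S}\le\frac{i^2}{|i^2-j^2|}\,e^{6j^3/S}.$$
Also $6Tj^3/S\le j^2/(2T)$. So (11) gives $|\ell_j|\le2\gamma_j$ for $j\ge1$, where
$$\gamma_j=\frac{s_j}{s_0-s_j}\le\frac1{23j^2}.$$
Finally, $\ell_0=\prod_j(1+\gamma_j)$ and $\sum_j\gamma_j<0.072$. Thus $\Lambda<e^{0.072}+0.144<\sqrt2$. ∎

**Proof of Theorem 2.** Set $n=T+1$, $\gamma=1/(18n)$, $\delta=\gamma/(2\sqrt n)$ and $Z=2\sum_{j\le n}j^2\le2n^3$. Use classes $(j,\pm)$ for $1\le j\le n$, with
$$y(j,\pm)=j^2/Z,\qquad\pi_0(j,\pm)=(j^2\pm\delta j)/Z.$$
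Then $L_0\le\sum(y-\pi_0)^2/\pi_0\le\gamma^2/Z$. By (5), the numbers $x_t(j,\pm)=\sqrt{Z\pi_t(j,\pm)}$ lie within $\gamma$ of $j$ for all $t\le T$.

Let $d_t(j)=\theta_t(j,+)-\theta_t(j,-)$. Fix a step $t$ and write $\eta_t=Z\beta^2$ with $\beta\ge0$. The mean value theorem gives
$$d_{t+1}(j)=(1-\beta^2x_j^2)\,d_t(j)\quad\text{for some }x_j\text{ with }|x_j-j|\le\gamma.$$
We compare these factors with the values of a polynomial. Let $i$ minimize $|1-\beta x_i|$, and put $\tilde\beta_t=\beta x_i/i$. For $j\ne i$,
$$|1\pm\beta x_j|\ge\tfrac12\beta|x_j-x_i|\ge\tfrac13\beta|j-i|,$$
$$|\tilde\beta_tj-\beta x_j|\le\beta\gamma(1+j/i)\le3\beta\gamma|j-i|.$$
Hence $|1-\tilde\beta_t^2j^2|\le(1+9\gamma)^2|1-\beta^2x_j^2|$. This also holds for $j=i$, where the two factors coincide.

The polynomial $P(\lambda)=\prod_{t<T}(1-\tilde\beta_t^2\lambda)$ therefore satisfies
$$|d_T(j)|\ge e^{-1}|P(j^2)|\,d_0(j),\qquad d_0(j)\ge2\delta/j.$$
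Interpolation at $1,4,\dots,n^2$ and (11) give $1=P(0)\le2\sum_j|P(j^2)|$. So $\sum_jP(j^2)^2\ge1/(4n)$.

Since $x_T(j,\pm)\ge j/2$, we have $|x_T(j,+)-x_T(j,-)|\ge j|d_T(j)|/4$. By (5),
$$ZL_T\ge\frac1{32}\sum_jj^2d_T(j)^2\ge\frac{\delta^2}{32e^2n}.$$
As $\delta^2=1/(1296n^3)$ and $Z\le2n^3$, the claim follows. ∎

## B Proofs for Section 3 (Soft Labels)

Update (2) preserves signs, so assume $\theta_0>0$. Write $u_t(a)=\theta_t(a)/\sqrt{y(a)}$, with $u_t(a)=\infty$ when $y(a)=0$. With $\sigma$ denoting the prefactor in (2), a step acts as
$$u\mapsto\sigma(u+c/u).\tag{12}$$

**Proof of Theorem 3.** Let $s=\|\theta_t\|\,\|y/\theta_t\|$. Then
$$s^2=\sum_ay(a)^2/\pi_t(a)\le e^{D(\pi_t)}.$$
Since $\theta_t^\top(y/\theta_t)=1$, we have $s\ge1$, and (1) gives $\|\theta_t\|^2\|\nabla L(\theta_t)\|^2=4(s^2-1)$. So $\eta_t=\|\theta_t\|^2/(2+2s)$, which is (2) with $c=\|\theta_t\|^2/s$.

The vector $\tilde\theta=\theta_t+cy/\theta_t$ has $\|\tilde\theta\|^2=2c(s+1)$ and $\tilde\theta(a)^2\ge4cy(a)$. Therefore
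$$e^{D(\pi_{t+1})}\le\frac{s+1}2\le s\le e^{D(\pi_t)/2}.$$

Now let $y>0$. We have $c^2=\sum_ay(a)u_t(a)^2\big/\sum_ay(a)u_t(a)^{-2}$, so $\sqrt c$ lies between the smallest and largest $u_t(a)$. Since $u+c/u=2\sqrt c\cosh\log(u/\sqrt c)$, the numbers $\Delta_t=\frac12\log\kappa(\pi_t)$ satisfy
$$\Delta_{t+1}\le\log\cosh\Delta_t.$$
For $x>0$ we have $\log\cosh x<\min\{x,x^2/2\}$. So $\Delta_t\to0$, and the convergence is quadratic. ∎

**Proof of Theorem 4.**

**First part: the recursion.** The Grötzsch modulus $\Gamma:(0,1)\to(0,\infty)$ satisfies [18, Chapter 5]
$$\Gamma\Big(\frac{2\sqrt x}{1+x}\Big)=\frac{\Gamma(x)}2,\qquad\Gamma(x)\,\Gamma\big(\sqrt{1-x^2}\big)=\frac{\pi^2}4,\qquad\Gamma(x)<\log\frac4x.$$
By (3), $x_t=\kappa_t^{-1/2}$ obeys $x_{t+1}=2\sqrt{x_t}/(1+x_t)$. Hence $\Gamma(x_t)\le2^{-t-1}\log(16\kappa_0)$. The third relation at $\sqrt{1-x_t^2}$, followed by the second, gives
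$$1-x_t^2\le16\exp\big(-\pi^2/(2\Gamma(x_t))\big).$$
This proves (4).

**Second part: the iterates.** With $c=l_tr_t$, the map (12) sends $[l_t,r_t]$ onto $[l_{t+1},r_{t+1}]$. Since $u_0=\|\theta_0\|\sqrt{\pi_0/y}$, this proves (a).

For (b), consider also the classes with $u_0(a)>r_0$. The map (12) is increasing on $[r_t,\infty]$ and sends $r_t$ to $r_{t+1}$. So these classes always have $u_t(a)\ge r_t$, and
$$\frac{\theta_{t+1}(a)}{\theta_t(a)}=\sigma\Big(1+\frac c{u_t(a)^2}\Big)\le\frac{r_{t+1}}{r_t}.$$
Together they contribute at most $\|\theta_0\|^2r_t^2/r_0^2=r_t^2/M$ to $\|\theta_t\|^2$. The other classes contribute at most $r_t^2$. Every class has $\theta_t(a)^2\ge l_t^2y(a)$. Hence $y\le\kappa_t(1+1/M)\pi_t$, which gives (b).

In the final claim, $\kappa_0=2K/\varepsilon$, and (4) gives $1-1/\kappa_t\le\varepsilon/4$. So $\log\kappa_t\le\varepsilon/2$, and (b) applies. ∎

## C Proofs for Section 4 (Optimality)

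The degree of a rational function is its number of poles on the Riemann sphere, counted with multiplicity. It is subadditive and is unchanged by taking reciprocals.

**Proof of Lemma 1.** Take $R_0(x)=x$. By (1), the entries of $\nabla L(\theta_s)/\sqrt y$ are the values of $2R_s/\|\theta_s\|^2-2/R_s$ at the points $x_a$. By induction, $R_t$ can be taken in the span of $x,1/R_0,\dots,1/R_{t-1}$. So it is odd and has degree at most $1+\sum_{s<t}2^s=2^t$. ∎

**Proof of Theorem 5.** Theorem 4(a) gives the upper bound. For the lower bound, let $N=2^T$ and $J=[\sqrt m,\sqrt M]$.

**First part: reduction to an interval.** Let $x_1,\dots,x_K$ be equally spaced in $J$, endpoints included. Since $m<1<M$, there is a positive distribution $y$ with $\sum_ay(a)x_a^2=1$. Then $\theta_0(a)=\sqrt{y(a)}\,x_a$ is an admissible initialization.

Suppose that for some $\kappa'<\kappa_T$ and every $K$, some span method achieves $\kappa(\pi_T)\le\kappa'$ on this instance. By Lemma 1, there are polynomials $P_K,Q_K$ of degree at most $N$, with odd quotient, such that
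$$|Q_K|\le|P_K|\le\sqrt{\kappa'}\,|Q_K|\quad\text{on the grid}.$$
Normalize their joint coefficient vector and pass to a limit $(P,Q)\ne(0,0)$. The inequalities then hold on all of $J$, so neither polynomial is identically zero. The identity $P(x)Q(-x)+P(-x)Q(x)=0$ also passes to the limit.

Thus $R=P/Q$ is odd, has degree at most $N$, and satisfies $1\le|R|\le\sqrt{\kappa'}$ on $J$. In particular it has constant sign there.

**Second part: alternation.** This part is the classical argument for Zolotarev's problem [14]. Let $[l_0,r_0]=J$, and run Definition 1 with the prefactor replaced by one. Let $Z$ be the composition of the maps $u\mapsto u+l_tr_t/u$ for $t<T$. It is odd, has degree $N$, and has a pole at infinity.

The $t$-th map sends both endpoints of $[l_t,r_t]$ to $r_{t+1}$ and an interior point to $l_{t+1}$. By induction, $Z$ takes the values $l_T$ and $r_T$ alternately at $N+1$ points of $J$.

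An odd rational function has a zero or a pole at infinity. Replacing $R$ by $1/R$ if necessary, we may assume it has a pole there. Since $\sqrt{\kappa'}<r_T/l_T$, we can rescale $R$ so that $l_T<R<r_T$ on $J$.

Then $R-Z$ is not identically zero, and it has at least $N$ zeros in $J$ and $N$ in $-J$. The shared pole at infinity makes its degree at most $2N-1$, a contradiction. ∎

**Proof of Theorem 6.** For the upper bound, $\kappa_0=K$. Let $x$ be the right side of (4) at $t=T$. The stated condition is $x\le1/2$. Hence $\log\kappa_T\le2x$, and Theorem 4(a) gives $L_T\le x^2/2$.

For the lower bound we adapt Newman's integral argument [19]. Let $N=2^T$. By Lemma 1, $\pi_T(a)/y(a)=R(\sqrt a)^2$ for an odd rational function $R\ne0$ of degree at most $N$.

The function $B=(1-R)/(1+R)$ has the same degree and satisfies $B(x)B(-x)=1$. Therefore
$$B(x)=\pm\prod_j\frac{x-w_j}{x+w_j}$$
for at most $N$ nonzero complex numbers $w_j$. Put $U(a)=\big|\log|B(\sqrt a)|\big|$. At $x=\sqrt a$, whatever the sign of $R$,
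$$\big|1-|R|\big|\ge\frac{\big|1-|R|\big|}{1+|R|}=e^{-U(a)}.\tag{13}$$

Let $\zeta_j=|w_j|^2$ and $\psi(s)=\log\coth(|s|/4)$, which has $\int_{\mathbb R}\psi=\pi^2$. Since $|{\rm Re}\,w_j|\le|w_j|$,
$$U(a)\le\sum_j\log\frac{\sqrt a+|w_j|}{\big|\sqrt a-|w_j|\big|}=\sum_j\psi\big(\log(a/\zeta_j)\big).$$

Let $\mathcal A$ be the set of classes at distance at least one from every $\zeta_j$. At most $2N$ classes are discarded, so
$$W':=\sum_{a\in\mathcal A}\frac1{a+1}\ge\sum_{a=2N+1}^K\frac1{a+1}\ge W.$$

Fix $j$. If $a\ge\zeta_j+1$, monotonicity bounds $\psi(\log(a/\zeta_j))/(a+1)$ by the integral of $\psi(\log(s/\zeta_j))/s$ over $[a-1,a]$. If $a\le\zeta_j-1$, the same holds with the interval $[a,a+1]$. These intervals do not overlap, so their integrals total at most $\pi^2$. Summing over $j$,
$$\sum_{a\in\mathcal A}\frac{U(a)}{a+1}\le\pi^2N.$$

Finally, $y(a)\ge1/\big((a+1)(1+\log K)\big)$. Combining (5), (13) and Jensen's inequality gives
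$$L_T\ge\frac1{1+\log K}\sum_{a\in\mathcal A}\frac{e^{-2U(a)}}{a+1}\ge\frac{W'}{1+\log K}\,e^{-2\pi^2N/W'}.$$
The right side increases with $W'$, and $W'\ge W$. ∎
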